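# 1-BIT RECOVERY OF POSITIVE SEMI-DEFINITE MATRICES FROM POSITIVITY ALONE VIA CORRELATED RANK-1 MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how well a positive semi-definite (PSD) matrix is determined by positivity and the error-free signs of $m$ rank-1 measurements $a_k^T\Sigma b_k$, with no rank constraint or trace penalty. The answer depends on the correlation $\rho$ between the Gaussian vectors $a_k$ and $b_k$. Let $n$ be large, fix an $n\times n$ PSD matrix $\Sigma$ of unit Frobenius norm and rank $r\le n/2$, and let $0\le\rho\le 1/(2\sqrt r)$. With probability at least 0.8, the largest distance from $\Sigma$ to a unit-norm PSD matrix with the same signs is of order $\min\{1,\ n\min(n,\rho^{-2})/m\}$. The upper bound has no logarithmic factor and no condition number. The lower bound loses a logarithm only when $\Sigma$ is close to rank 1. Hence independent vectors require order $n^2$ bits. For $\rho=1/(2\sqrt r)$, every solution of a semi-definite feasibility problem has error $O(nr/m)$ after normalization, which no nonadaptive scheme improves in the worst case. Both bounds are proved in a form that depends on the whole spectrum.

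***Index Terms***— 1-bit compressed sensing, positive semi-definite matrix recovery, rank-1 measurement matrix, consistent reconstruction

## 1. INTRODUCTION

Wang, Wang, Zhang and Long [1] recover a rank-$r$ PSD matrix $\Sigma$ from the bits $\mathrm{sign}(a_k^T\Sigma b_k)$, where $a_k$ and $b_k$ are independent Gaussian vectors. Their model is equivalent to the comparison of two energies studied by Chi and Fu [2], and, unlike frugal sensing [3], it needs no nonzero threshold. Their estimator uses a tuned trace penalty. For bounded condition number its error is $O(\sqrt{nr\log(n)/m})+O(1/r)$, where the second term is a bias.

In this paper we ask whether positivity can replace the penalty. Must every PSD matrix that reproduces the bits be close to $\Sigma$? For the model of [1], we show that the answer is no until $m$ is of order $n^2$. It becomes yes once the two vectors are slightly correlated, with the measurement matrix still of rank 1 and the threshold still zero.

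Let $\rho\in[0,1/2]$ be the correlation, let $\|\Sigma\|_F=1$, and let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\Sigma$. Put

$$s=\min\{n,\rho^{-2}\},\qquad \tau_j=\sum_{i>j}\lambda_i,$$

$$\epsilon_*=\min\Big\{1,\ \min_{0\le j\le n}\Big[\frac{n(s+j)}{m}+\Big(\frac{n\tau_j^2}{m}\Big)^{1/3}\Big]\Big\}.\tag{1}$$

We prove two bounds for a fixed $\Sigma$ and error-free bits.

- If $\rho\,\mathrm{tr}\Sigma\le1$, then with high probability every consistent unit-norm PSD matrix is within $C\epsilon_*$ of $\Sigma$ (Theorem 1).
- If $n$ is large and $\mathrm{rank}\,\Sigma\le n/2$, then with probability at least 0.9 some consistent unit-norm PSD matrix is at distance at least $c\epsilon_*$, up to a logarithm that matters only when $\lambda_1$ is close to 1 (Theorem 2).

For unquantized measurements, it is well known that positivity can replace regularization [4–7]. The benefit of a nonzero mean in the measurement ensemble is also known for nonnegative vectors [8]. We borrow this idea. Those results concern linear measurements, and they do not bound a cell cut out by sign constraints.

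In 1-bit sensing, consistent reconstruction under a sparsity constraint has the optimal $1/m$ decay up to logarithms [9], and binary iterative hard thresholding attains it [10]. The closest low-rank results that we know use measurement matrices with i.i.d. entries. Chen and Yuan [11] obtain $\tilde O(nr/m)$ by projecting onto rank-$r$ matrices, and $\tilde O((nr/m)^{1/3})$ on a nuclear norm ball. Chen, Mazumdar and Yuan [12] prove worst-case lower bounds that match the second rate up to logarithms. Chen and Maleki [13] give signal-dependent upper bounds for approximately sparse vectors. Our bounds use rank-1 measurements and a decoder with no parameter, and away from rank 1 they match up to constants for each individual spectrum. On the other hand, they concern a fixed signal, whereas [9–12] concern all signals at once.

The construction in [12] takes a vector in the null space of the nearly tight constraints, and that step does not preserve positivity. Our lower bound instead needs a random semi-definite system with rank-1 constraints to be feasible. In this respect it is related to ellipsoid fitting, whose sharp threshold was recently found [14–16]. Our system has arbitrarily many constraints with unequal slacks, and we treat it directly in Lemma 3.

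*Notations:* $\|\cdot\|$ is the $\ell_2$ norm of a vector or the spectral norm of a matrix. $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms. For symmetric $M$, $M=M_+-M_-$ is the decomposition into positive and negative parts. The letters $c,C$ denote positive absolute constants, which may change from line to line unless they carry a subscript.

## 2. 1-BIT SENSING VIA CORRELATED RANK-1 MEASUREMENTS

Fix $\Sigma\succeq0$ with $\|\Sigma\|_F=1$, and fix $\rho\in[0,1/2]$. Let $a_k,g_k\sim\mathcal N(0,I_n)$, $k=1,\dots,m$, be independent. Write $\bar\rho=\sqrt{1-\rho^2}$ and

$$b_k=\rho a_k+\bar\rho g_k,\qquad Z_k(X)=a_k^TXb_k,\qquad y_k=\mathrm{sign}\,Z_k(\Sigma).$$

We drop the index $k$ for a generic measurement. For symmetric $X$, the variable $Z(X)$ has mean $\rho\,\mathrm{tr}X$ and variance $(1+\rho^2)\|X\|_F^2$.

The case $\rho=0$ is the error-free model of [1]. In general,

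$$2Z(X)=(1+\rho)\,\tilde a^TX\tilde a-(1-\rho)\,\tilde b^TX\tilde b,$$

where $\tilde a=(a+b)/\sqrt{2+2\rho}$ and $\tilde b=(a-b)/\sqrt{2-2\rho}$ are independent standard Gaussian vectors. So the correlation amounts to giving the two energy detectors of [2] slightly different gains.

The decoder is the feasibility problem

$$\text{find } X\succeq0\ \text{ with }\ \mathrm{tr}X=1,\quad y_kZ_k(X)\ge0\quad(k=1,\dots,m),\tag{2}$$

followed by normalization in Frobenius norm. Its set of possible outputs and its worst error are

$$\mathcal C=\{X\succeq0:\ \|X\|_F=1,\ y_kZ_k(X)\ge0\ \text{for all }k\},\qquad R=\max_{X\in\mathcal C}\|X-\Sigma\|_F\le\sqrt2.$$

We use Gaussian hypercontractivity in the following form: for fixed $p$ and $q$, the $L_p$ and $L_q$ norms of a Gaussian polynomial of bounded degree are comparable [17]. We also use a small-ball estimate. If $\sum\mu_i^2=1$, then Markov's inequality for $\exp(-\sum\mu_i^2a_i^2/2x^2)$ gives

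$$\mathbb P\Big(\sum\mu_i^2a_i^2\le x^2\Big)\le\sqrt e\,\prod_i(1+\mu_i^2/x^2)^{-1/2}\le\begin{cases}2x&\text{always},\\ 3x^2&\text{if }\max|\mu_i|\le1/2.\end{cases}\tag{3}$$

Finally, given $a$, we split $g=\xi\,\Sigma a/\|\Sigma a\|+g_\perp$, where $\xi\sim\mathcal N(0,1)$ and $g_\perp$ is an independent standard Gaussian vector in $(\Sigma a)^\perp$. Then

$$Z(\Sigma)=\rho\,a^T\Sigma a+\bar\rho\,\|\Sigma a\|\,\xi.\tag{4}$$

## 3. RECOVERY ERROR ANALYSIS

### 3.1. Upper bound

The useful measurements are the near ties, for which $|Z(\Sigma)|$ is small. We first show that a near tie detects both the Frobenius norm and the trace of a perturbation. Define

$$N(H)=\big(\|H\|_F^2+\rho^2(\mathrm{tr}H)^2\big)^{1/2},\qquad \mathcal H=\{H=H^T:\ \langle H,\Sigma\rangle=0,\ N(H)=1\}.$$

**Lemma 1.** *Assume $\rho\,\mathrm{tr}\Sigma\le1$. There are absolute constants $C_0,c_1,c_2,t_0$ with the following property. Let*

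$$\mathcal G=\{a:\ C_0^{-1}\le\|\Sigma a\|\le C_0,\ \rho a^T\Sigma a\le C_0\},\qquad E_t=\{a\in\mathcal G,\ |Z(\Sigma)|\le t\}.$$

*For $0<t\le t_0$:*

1. *$\mathbb P(E_t)\ge ct$.*
2. *Given $E_t$, the vectors $a$ and $b$ have sub-Gaussian norm at most $C$.*
3. *$\mathbb P(yZ(H)\le-2c_1\mid E_t)\ge c_2$ for every $H\in\mathcal H$.*

*Proof.* Let $u_X=(\rho a^TXa,\ \bar\rho Xa)\in\mathbb R^{1+n}$, so that $\mathbb E[Z(X)^2\mid a]=\|u_X\|^2$. Fix $H\in\mathcal H$. The Gram determinant of $u_\Sigma$ and $u_H$ is

$$\Delta(a)=\bar\rho^4\big(\|\Sigma a\|^2\|Ha\|^2-\langle\Sigma a,Ha\rangle^2\big)+\rho^2\bar\rho^2\|\pi(a)\|^2,$$

where $\pi(a)=(a^T\Sigma a)Ha-(a^THa)\Sigma a$. Since $\langle H,\Sigma\rangle=0$, the first bracket has mean

$$\|H\|_F^2+2\|\Sigma H\|_F^2-\tfrac12\|\Sigma H+H\Sigma\|_F^2\ge\|H\|_F^2.$$

Moreover,

$$\mathbb E[\pi(a)a^T]=(\mathrm{tr}\Sigma)H-(\mathrm{tr}H)\Sigma+2(H\Sigma-\Sigma H),$$

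and these three terms are mutually orthogonal. Bessel's inequality gives $\mathbb E\|\pi(a)\|^2\ge(\mathrm{tr}H)^2$. Thus $\mathbb E\Delta\ge\bar\rho^4N(H)^2\ge9/16$. As $\Delta$ is a nonnegative polynomial of degree at most 6, hypercontractivity and the Paley–Zygmund inequality give $\mathbb P(\Delta\ge1/4)\ge p_0$ for an absolute $p_0>0$.

By Markov's inequality and (3), we can choose $C_0\ge1$ so that $\mathbb P(a\notin\mathcal G)+\mathbb P(\|Ha\|>C_0)\le p_0/2$ for every $H\in\mathcal H$. For $a\in\mathcal G$, (4) shows that the conditional density of $Z(\Sigma)$ on $[-1,1]$ lies between two positive constants. Hence $ct\le\mathbb P(E_t)\le Ct$ for $t\le1$, and the law of $a$ given $E_t$ has density at most $C$ with respect to $\mathcal N(0,I_n)$. On $E_t$ we have $|\xi|\le C$, and the conditioning does not affect the law of $g_\perp$ given $(a,\xi)$. This proves the first two claims.

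Now fix $a\in\mathcal G$ with $\Delta(a)\ge1/4$ and $\|Ha\|\le C_0$. Such $a$ have probability at least $p_0/2$. Put $\alpha=\langle Ha,\Sigma a\rangle/\|\Sigma a\|^2$, so that $|\alpha|\le C_0^2$. Given $a$, the Gaussian variable $W=Z(H-\alpha\Sigma)$ is independent of $Z(\Sigma)$, and

$$\mathbb E[W^2\mid a]=\|u_H-\alpha u_\Sigma\|^2\ge\frac{\Delta(a)}{\|u_\Sigma\|^2}\ge\frac1{8C_0^2}.$$

By Paley–Zygmund, $|W|\ge3c_1$ with conditional probability at least $3/16$, where $c_1=1/(18C_0)$. Given $W$, with probability at least $ct$ the variable $Z(\Sigma)$ lies in $[-t,t]$ and has the sign opposite to $W$. In that case

$$yZ(H)\le-3c_1+C_0^2t\le-2c_1\qquad\text{for } t\le t_0=c_1/C_0^2.$$

Dividing by $\mathbb P(E_t)\le Ct$ proves the third claim. ∎

Next we apply Mendelson's small-ball method [18] to the near ties only.

**Lemma 2.** *Assume $\rho\,\mathrm{tr}\Sigma\le1$. Let $0<\epsilon\le t_0$, $T\ge1$ and $m\epsilon\ge C_1nT^2$. With probability at least $1-2e^{-cm\epsilon}$, every $H\in\mathcal H$ with $\|H\|_*\le T$ satisfies $y_kZ_k(\Sigma+\epsilon H)<0$ for at least $c_3m\epsilon$ indices $k$.*

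*Proof.* Put $t=c_1\epsilon$, and let $\mathcal I$ be the set of measurements for which $E_t$ occurs. By Chernoff's bound, $K=|\mathcal I|\ge cm\epsilon$ except with probability $e^{-cm\epsilon}$. Condition on $\mathcal I$. The measurements in $\mathcal I$ are then i.i.d. with the law given $E_t$.

Let $\psi(x)=\min\{1,(-x/c_1-1)_+\}$. By Lemma 1, $\mathbb E\psi(y_kZ_k(H))\ge c_2$ for $k\in\mathcal I$. With independent random signs $\varepsilon_k$, symmetrization and contraction [19] give

$$\mathbb E\sup_H\Big|\frac1K\sum_{k\in\mathcal I}\big(\psi(y_kZ_k(H))-\mathbb E\psi(y_kZ_k(H))\big)\Big|\le\frac{CT}{K}\,\mathbb E\Big\|\sum_{k\in\mathcal I}\varepsilon_ka_kb_k^T\Big\|\le CT\Big(\sqrt{\frac nK}+\frac nK\Big).$$

The last step uses Bernstein's inequality on a pair of $1/4$-nets of the sphere [20]. This is valid because $\varepsilon_k\langle a_k,x\rangle\langle b_k,x'\rangle$ is centered, with sub-exponential norm at most $C$ for unit vectors $x,x'$.

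For large $C_1$ the bound is at most $c_2/4$. By the bounded differences inequality, the supremum is at most $c_2/2$ except with probability $e^{-cK}$. Then, for every $H$, at least $c_2K/2$ indices in $\mathcal I$ have $y_kZ_k(H)<-c_1$. For these indices, $y_kZ_k(\Sigma+\epsilon H)<t-c_1\epsilon=0$. ∎

**Theorem 1.** *Assume $\rho\,\mathrm{tr}\Sigma\le1$, and fix $\beta\in[0,1]$. With probability at least $1-2e^{-n}$, every $X\succeq0$ with $\|X\|_F=1$ that violates at most $\beta m$ of the inequalities $y_kZ_k(X)\ge0$ satisfies*

$$\|X-\Sigma\|_F\le C(\epsilon_*+\beta).$$

*In particular, $R\le C\epsilon_*$ with that probability.*

*Proof.* Let $\epsilon=C_2(\epsilon_*+\beta)$ with $C_2$ large. If $\epsilon>t_0$, the claim is trivial. Otherwise $\epsilon_*<1$. Let $j$ attain the inner minimum in (1), and set $T=\sqrt s+2\sqrt j+2\tau_j/\epsilon$. Then

$$nT^2\le12\,n\,(s+j+\tau_j^2/\epsilon^2)\le24\,m\epsilon/C_2.$$

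So Lemma 2 applies, with failure probability at most $2e^{-n}$.

Suppose that $X\succeq0$, $\|X\|_F=1$ and $\|X-\Sigma\|_F\ge2\epsilon$. Write $X=\gamma\Sigma+H_0$ with $\gamma=\langle X,\Sigma\rangle\in[0,1]$. Then

$$N(H_0)^2\ge1-\gamma^2\ge1-\gamma\ge\epsilon^2.$$

Put $H=H_0/N(H_0)\in\mathcal H$ and $\theta=\epsilon/N(H_0)\in(0,1]$. We have

$$\Sigma+\epsilon H=(1-\theta\gamma)\Sigma+\theta X.\tag{5}$$

This matrix is PSD, so the $i$th largest eigenvalue of $-H$ is at most $\lambda_i/\epsilon$. Since also $\|H\|_F\le1$, we get $\mathrm{tr}H_-\le\sqrt j+\tau_j/\epsilon$. Moreover, $N(H)=1$ implies $\mathrm{tr}H\le\sqrt s$. Therefore

$$\|H\|_*=\mathrm{tr}H+2\,\mathrm{tr}H_-\le T.$$

By Lemma 2, the matrix in (5) violates at least $c_3m\epsilon>\beta m$ inequalities. Since $\Sigma$ satisfies all of them, $X$ violates each of these as well. ∎

### 3.2. Lower bound

We will construct a distant consistent matrix by duality. This requires that every sufficiently concentrated combination of the centered measurement matrices have a large positive part. The difficulty is that sparse combinations concentrate too weakly for a single union bound, so we reveal the coefficients in order of size.

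**Lemma 3.** *Let $d$ exceed an absolute constant. Let $(a_k,b_k)_{k\ge1}$ be as in Section 2, but in dimension $d$, and put*

$$V_k=\tfrac12(a_kb_k^T+b_ka_k^T)-\rho I_d,\qquad V(w)=\sum_kw_kV_k.$$

*With probability at least $1-Ce^{-cd}$, every finitely supported real sequence $w$ satisfies*

$$\|V(w)_+\|_F\ge c_4\,d\,\|w\|-C_3\sum_k\Big(1+\frac k{d^2}\Big)|w_k|.\tag{6}$$

*Proof.* The function $f(M)=\|M_+\|_F$ is the distance from $M$ to the negative semi-definite cone. It is therefore convex, positively homogeneous and 1-Lipschitz in Frobenius norm.

*Step 1: the mean.* We may represent $a_k=\sqrt\rho\,\zeta_k+\sqrt{1-\rho}\,a_k'$ and $b_k=\sqrt\rho\,\zeta_k+\sqrt{1-\rho}\,b_k'$ with independent standard Gaussian vectors. Averaging over the $\zeta_k$ turns $V(w)$ into $(1-\rho)M'$, where $M'=\frac12\sum w_k(a_k'b_k'^T+b_k'a_k'^T)$. The matrices $M'$ and $-M'$ have the same law, and $\mathbb E\|M'\|_F^2=\|w\|^2(d^2+d)/2$. Jensen's inequality and hypercontractivity give

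$$\mathbb Ef(V(w))\ge\tfrac14\,\mathbb E\|M'\|_F\ge2c_5\,d\,\|w\|.\tag{7}$$

*Step 2: one vector.* For every 1-Lipschitz $\phi$, fixed $v$ and $p\ge2$,

$$\mathbb P\Big(|\phi(V(v))-\mathbb E\phi(V(v))|>C\big[\sqrt p\,\|v\|+(\sqrt{pd}+p)\|v\|_\infty\big]\Big)\le e^{-p}.\tag{8}$$

To see this, let $A$ and $B$ have columns $a_k$ and $b_k$. As a function of the standard Gaussian vectors $(a_k,g_k)$, the variable $\phi(V(v))$ has gradient norm at most $\|A\,\mathrm{diag}(v)\|+\|B\,\mathrm{diag}(v)\|$. By Chevet's inequality and Gaussian concentration [19, 20], each of these two terms has $L_p$ norm at most $C(\|v\|+(\sqrt d+\sqrt p)\|v\|_\infty)$. Now apply Pisier's inequality [21],

$$\|F-\mathbb EF\|_{L_p}\le C\sqrt p\,\big\|\,\|\nabla F\|\,\big\|_{L_p},$$

followed by Markov's inequality.

*Step 3: counting.* Let $Q=\lfloor\eta d^2\rfloor$, where $\eta$ is a small constant chosen below. Put $\omega_k=1+k/Q$, and let $\mathcal Q$ be the set of integer sequences $q$ with $\sum\omega_k|q_k|\le Q$.

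Let $1\le\ell\le Q$ and $x=\ell/Q$. Give each $q$ the weight $x^{3|\mathrm{supp}\,q|}e^{-x\sum\omega_k|q_k|}$. Summing the weights shows that the number of $q\in\mathcal Q$ with at most $\ell$ nonzero entries is at most

$$e^{xQ}x^{-3\ell}\prod_{k\ge1}\Big(1+2x^3\sum_{i\ge1}e^{-x(i+k/Q)}\Big)\le e^{\ell}x^{-3\ell}e^{2xQ}=(eQ/\ell)^{3\ell}.\tag{9}$$

Call the multiset of nonzero values of $q$ its *profile*. A profile is a pair of partitions of integers at most $Q$. The classical bound $e^{\pi\sqrt{2Q/3}}$ on the partition function shows that there are at most $e^{C_4\sqrt Q}$ profiles.

*Step 4: all lattice vectors.* Order the nonzero entries of $q\in\mathcal Q$ by decreasing modulus, breaking ties by index. Let $q^{(j)}$ keep the first $2^j-1$ of them. Then $q^{(0)}=0$ and $q^{(J)}=q$ for $J=\lceil\log_2(Q+1)\rceil$. The increment $v^{(j)}=q^{(j)}-q^{(j-1)}$ satisfies

$$\|v^{(j)}\|\le\|q\|,\qquad\|v^{(j)}\|_\infty\le2^{-(j-1)/2}\|q\|.$$

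Define the martingale

$$F_j=\mathbb E\big[f(V(q))\ \big|\ V_k,\ k\in\mathrm{supp}\,q^{(j)}\big].$$

Given the $V_k$ with $k\in\mathrm{supp}\,q^{(j-1)}$, the difference $F_j-F_{j-1}$ is a centered 1-Lipschitz function of $V(v^{(j)})$, so (8) applies to it.

Since the $V_k$ are i.i.d., the law of $V(q-q^{(j)})$ depends only on the profile of $q-q^{(j)}$. Thus *the random variable $F_j-F_{j-1}$ is determined by $q^{(j)}$ and the profile of $q$*, and so are $v^{(j)}$ and $\|q\|$.

Put $\ell_j=\min\{2^j,Q\}$ and

$$p_j=3\ell_j\log(eQ/\ell_j)+(C_4+2)\sqrt Q.$$

By (8), (9) and a union bound, except with probability $Je^{-2\sqrt Q}\le e^{-\sqrt Q}$, every $q\in\mathcal Q$ satisfies

$$|F_J-F_0|\le C\|q\|\sum_{j=1}^J\Big[\sqrt{p_j}+2^{-j/2}\big(\sqrt{dp_j}+p_j\big)\Big]\le C\|q\|\big(\sqrt Q+\sqrt d\,Q^{1/4}\big).$$

Here we used $\ell_j\le2^j$, $\sum_j\sqrt{\ell_j}\log(eQ/\ell_j)\le C\sqrt Q$ and $J^{3/2}\le CQ^{1/4}$. The right side is at most $C\eta^{1/4}d\|q\|$. For small $\eta$, (7) then gives

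$$f(V(q))\ge c_5\,d\,\|q\|\qquad\text{for all }q\in\mathcal Q.\tag{10}$$

*Step 5: real vectors.* By the $\chi^2$ tail bound, $\|V_k\|_F^2\le Cd^2\omega_k$ for all $k$, except with probability $C\sum_ke^{-d\sqrt{\omega_k}}\le CQe^{-d}$. Fix a realization satisfying this and (10).

Let $\|w\|=1$ and $\sum\omega_k|w_k|\le\delta d$, where $\delta$ is a small constant. Following Maurey's empirical method, round each $dw_k$ independently to a neighboring integer $q_k$ with $\mathbb Eq_k=dw_k$. Then $\mathbb E|q_k|=d|w_k|$ and $\mathrm{Var}\,q_k\le d|w_k|$. Hence

$$\mathbb E\sum\omega_k|q_k|\le\delta d^2,\qquad\mathbb E\|q/d-w\|^2\le\delta,\qquad\mathbb E\|V(q/d-w)\|_F^2\le C\delta d^2.$$

Some outcome is within a factor 4 of all three bounds. For small $\delta$ it lies in $\mathcal Q$, and (10) gives

$$f(V(w))\ge c_5d(1-2\sqrt\delta)-C\sqrt\delta\,d\ge c_5d/2.$$

Since $f\ge0$, homogeneity shows that every $w$ satisfies $f(V(w))\ge\frac{c_5}2\big(d\|w\|-\delta^{-1}\sum\omega_k|w_k|\big)$. Finally, $\omega_k\le C(1+k/d^2)$, which proves (6). ∎

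We also need to know that near ties are rare, even when weighted by another measurement. Put

$$\sigma=\sqrt{1-\lambda_1^2},\qquad L(t)=\log\Big(2+\frac1{\sigma+t}\Big).$$

**Lemma 4.** *Let $D$ be diagonal in an eigenbasis of $\Sigma$, with $\|D\|_F\le1$, and let $Y=Z(D)-\rho\,\mathrm{tr}D$. For all $t>0$,*

$$\mathbb E\big[(1+Y^4)\mathbf 1\{|Z(\Sigma)|\le t\}\big]\le C\,t\,L(t).$$

*Proof.* Work in that eigenbasis, and let $\Pi(a)=1+(a^TDa-\mathrm{tr}D)^4+\|Da\|^4$. By hypercontractivity, each fixed moment of $\Pi$ is bounded by a constant. Integrating over $g_\perp$ gives

$$\mathbb E[1+Y^4\mid a,\xi]\le C\,\Pi(a)(1+\xi^4).$$

By (4), the event $|Z(\Sigma)|\le t$ confines $\xi$ to an interval of length $2t/(\bar\rho\|\Sigma a\|)$. So the expectation in the lemma is at most

$$C\,t\,\mathbb E\big[\Pi(a)/(\|\Sigma a\|+t)\big].$$

If $\lambda_1\le1/2$, then (3) gives $\mathbb E\|\Sigma a\|^{-3/2}\le C$, and Hölder's inequality finishes the proof.

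If $\lambda_1>1/2$, let $S^2=\sum_{i\ge2}\lambda_i^2a_i^2$. Then $\|\Sigma a\|\ge(|a_1|+S)/3$. Also $\Pi\le C(1+a_1^8)\Pi'$, where $\Pi'$ is defined like $\Pi$ with the first diagonal entry of $D$ set to zero. Integrating over $a_1$ leaves

$$C\,t\,\mathbb E\Big[\Pi'\log\Big(2+\frac1{S+t}\Big)\Big].$$

The logarithm is at most $L(t)+\log_+(\sigma/S)$, where the last term is absent if $\sigma=0$. By (3), $\mathbb P(S\le x\sigma)\le2x$ when $\sigma>0$, so this term has bounded second moment. The Cauchy–Schwarz inequality finishes the proof. ∎

**Theorem 2.** *Let $n$ exceed an absolute constant, and let $\mathrm{rank}\,\Sigma\le n/2$.*

*(a) With probability at least 0.9, $R\ge c\,\epsilon_*/L(\epsilon_*)$.*

*(b) If $m\le c\,ns$, then with probability at least $1-Ce^{-cn}$ the set $\mathcal C$ contains a matrix orthogonal to $\Sigma$, so $R=\sqrt2$.*

*Proof.* Let $d\in[n/2,n]$ be the dimension of $\ker\Sigma$. Form the matrices $V_k$ of Lemma 3 from the components of $a_k,b_k$ in $\ker\Sigma$. They are independent of the components in the range of $\Sigma$, which determine all the $Z_k(\Sigma)$. For a symmetric matrix $P$ supported on $\ker\Sigma$,

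$$Z_k(P)=\langle V_k,P\rangle+\rho\,\mathrm{tr}P.$$

Below, $w$ ranges over the probability simplex in $\mathbb R^m$, and $yw=(y_kw_k)_k$.

(b) Since $\|w\|\ge m^{-1/2}$, (6) gives $\|V(yw)_+\|_F\ge c_4d/\sqrt m-2C_3$. As $\sqrt{n/s}=\max\{1,\rho\sqrt n\}$, this exceeds $\rho\sqrt d$ when $c$ is small. So $\lambda_{\max}(V(yw))>\rho$ for every $w$. By the minimax theorem, some $P\succeq0$ on $\ker\Sigma$ with trace 1 has $y_k\langle V_k,P\rangle>\rho$ for all $k$. Then $y_kZ_k(P)>0$ for all $k$, and $P/\|P\|_F\in\mathcal C$.

(a) *Step 1: parameters.* Choose $\theta>0$ so that the numbers $h_i=\min\{\lambda_i/\epsilon_*,\theta\}$ satisfy $\sum h_i^2=1$. This is possible because $\epsilon_*\le1$. Let $D=\mathrm{diag}(h_i)$ in the eigenbasis of $\Sigma$, and let $j$ be the number of $i$ with $\lambda_i/\epsilon_*\ge\theta$. Then

$$\epsilon_*D\preceq\Sigma,\qquad\mathrm{tr}D\ge\tau_j/\epsilon_*,\qquad j\theta^2\le1\le\theta\,\mathrm{tr}D.$$

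The last pair of inequalities gives $\mathrm{tr}D\ge\sqrt j$.

Set $T=\mathrm{tr}D+\sqrt s\le2\sqrt n$ and $x=nT^2/m$. By (1), $\epsilon_*\le x+(x\epsilon_*^2)^{1/3}$, which forces $x\ge\epsilon_*/8$.

Let $\epsilon=\delta\epsilon_*/L(\epsilon_*)\le\epsilon_*$, where $\delta$ is a small constant. Since $L(\epsilon)\le L(\epsilon_*)+\log(\epsilon_*/\epsilon)$, we have

$$M:=m\epsilon L(\epsilon)\le C\delta\log(1/\delta)\,nT^2.\tag{11}$$

*Step 2: duality.* Fix a unit vector $v\in\ker\Sigma$. For $P\succeq0$ on $\ker\Sigma$ with $\mathrm{tr}P=T$, let

$$X_P=\Sigma+\epsilon(vv^T-D+P)\succeq0.$$

Its block on the range of $\Sigma$ has Frobenius norm at most 1, and its block on the kernel has norm at least $\epsilon$. Hence $X_P/\|X_P\|_F$ is at distance at least $\epsilon/\sqrt2$ from $\Sigma$. It remains to find $P$ for which $X_P$ is consistent with the bits.

Put $t_k=|Z_k(\Sigma)|/\epsilon$, $Y_k=Z_k(D)-\rho\,\mathrm{tr}D$ and $z_k=Z_k(vv^T)-Y_k+\rho\sqrt s$. Then

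$$y_kZ_k(X_P)/\epsilon=t_k+y_kz_k+y_k\langle V_k,P\rangle.$$

By the minimax theorem, it suffices to show that for every $w$,

$$\Gamma(w):=\sum_kw_k(t_k+y_kz_k)+T\lambda_{\max}(V(yw))>0.$$

*Step 3: the dual bound.* Relabel the measurements so that $t_1\le\dots\le t_m$. The $V_k$ remain i.i.d., so Lemma 3 applies to the relabeled sequence. Every symmetric $d\times d$ matrix $A$ satisfies

$$\lambda_{\max}(A)\ge\|A_+\|_F/\sqrt d-|\mathrm{tr}A|/d.$$

Using (6) and $T\le3\sqrt d$, we obtain

$$\Gamma(w)\ge c_4T\sqrt d\,\|w\|+\sum_kw_k\Big(t_k-|z_k|-\frac{T|\mathrm{tr}V_k|}d-3C_3\Big(1+\frac k{d^2}\Big)\Big).\tag{12}$$

Let $G$ be the distribution function of $|Z(\Sigma)|$, which is continuous. The numbers $G(\epsilon t_k)$ are uniform order statistics, so

$$\mathbb P\Big(G(\epsilon t_k)\le\frac k{300m}\Big)\le\binom mk\Big(\frac k{300m}\Big)^k\le\Big(\frac e{300}\Big)^k.$$

These probabilities sum to less than 0.01. Outside these events, Lemma 4 and the monotonicity of $L$ give

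$$k\le300\,m\,G(\epsilon(1+t_k))\le CM(1+t_k)\qquad\text{for all }k.$$

By (11) and $nT^2\le16d^2$, a small $\delta$ ensures that $3C_3k/d^2\le(1+t_k)/2$.

Define

$$\chi_k=1+3C_3+|z_k|+T|\mathrm{tr}V_k|/d,\qquad U=\sum_k\chi_k^2\,\mathbf 1\{t_k\le2\chi_k\}.$$

Then (12) and the Cauchy–Schwarz inequality give

$$\Gamma(w)\ge c_4T\sqrt d\,\|w\|-\sum_kw_k(\chi_k-t_k/2)_+\ge\big(c_4T\sqrt d-\sqrt U\big)\|w\|.\tag{13}$$

*Step 4: bounding $U$.* The sum $U$ does not depend on the labeling, so we may use the original i.i.d. order. We have $1\le\chi\le|Y|+\chi'$, where $\chi'$ depends only on the kernel components. Moreover $\mathbb E\chi'^4\le C$, because $\rho\sqrt s\le1$ and $\mathrm{tr}V$ is centered with variance $(1+\rho^2)d$. Lemma 4 and independence therefore give

$$\mathbb E[\chi^4\mathbf 1\{|Z(\Sigma)|\le t\}]\le CtL(t).$$

Splitting according to $2^i\le\chi<2^{i+1}$, we get

$$\mathbb EU\le m\sum_{i\ge0}4^{-i}\,\mathbb E\big[\chi^4\mathbf 1\{|Z(\Sigma)|\le2^{i+2}\epsilon\}\big]\le CM.$$

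By Markov's inequality and (11), for small $\delta$ we have $U<c_4^2T^2d$ with probability at least 0.99. Then (13) is positive for every $w$. The total failure probability is at most $0.02+Ce^{-cd}\le0.1$. ∎

## 4. CONSEQUENCES

We first specialize the two theorems to low-rank matrices.

**Corollary 1.** *Let $n$ exceed an absolute constant, let $\mathrm{rank}\,\Sigma\le r\le n/2$, and let $0\le\rho\le1/(2\sqrt r)$. Put*

$$\epsilon_\rho=\min\Big\{1,\ \frac{n\min(n,\rho^{-2})}m\Big\}.$$

*Then $R\le C\epsilon_\rho$ with probability at least $1-2e^{-n}$, and $R\ge c\,\epsilon_\rho/L(\epsilon_\rho)$ with probability at least 0.9. The factor $L(\epsilon_\rho)$ is bounded by a constant if $\lambda_1\le0.99$.*

*Proof.* We have $\rho\,\mathrm{tr}\Sigma\le\rho\sqrt r\le1$ and $s\ge r$. Taking $j=r$ in (1) shows that $\epsilon_\rho\le\epsilon_*\le2\epsilon_\rho$. Apply Theorems 1 and 2. ∎

For $\rho=1/(2\sqrt r)$, every normalized solution of (2) thus has error at most $Cnr/m$. The next statement shows that this order is optimal. It adapts the cell-counting argument of [9, 11], which needs a change because the PSD cone contains no nontrivial subspace.

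**Proposition 1.** *Let $1\le r\le n/2$. Consider any $m$ nonadaptive, possibly random, measurement matrices $W_k$ and any decoder of the bits $\mathrm{sign}\langle W_k,\Sigma\rangle$. There is a rank-$r$ PSD matrix $\Sigma$ with $\|\Sigma\|_F=1$ on which the error exceeds $c\min\{1,nr/m\}$ with probability at least $1/2$.*

*Proof.* Let $K\in\mathbb R^{(n-r)\times r}$ have i.i.d. $\mathcal N(0,1/(16n))$ entries, so that $\mathbb P(\|K\|>1)\le e^{-2n}$. Put $p=r(n-r)\ge nr/2$ and

$$\Sigma_K=\frac1{\nu_K}\begin{pmatrix}I_r&K^T\\K&KK^T\end{pmatrix},\qquad\nu_K=\|I_r+K^TK\|_F.$$

If $\|K\|\le1$, then $\sqrt r\le\nu_K\le2\sqrt r$. Suppose that $\|K\|,\|K'\|\le1$ and $\|\Sigma_K-\Sigma_{K'}\|_F\le2\epsilon$. The upper left block gives $\sqrt r\,|\nu_K^{-1}-\nu_{K'}^{-1}|\le2\epsilon$, and the lower left block then gives $\|K-K'\|_F\le8\sqrt r\,\epsilon$. A Frobenius ball of this radius has probability at most $(C\epsilon)^p$.

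Fix the $W_k$ and any randomness of the decoder. The bits are signs of $m$ polynomials of degree at most 2 in the $p$ entries of $K$. They take at most $(C\max\{m,p\}/p)^p$ patterns [22]. So the error is at most $\epsilon$ with probability at most

$$e^{-2n}+(C\epsilon\max\{m,p\}/p)^p.$$

This is below $1/2$ for $\epsilon=c\min\{1,nr/m\}$. Averaging gives a fixed $K$ with the required property. ∎

**Remark 1.** If we know only that $\mathrm{tr}\Sigma\le\sqrt r$, then $\rho=1/(2\sqrt r)$ and $j=0$ give $R\le C(nr/m)^{1/3}$ with high probability.

As a second example, let $\lambda_i$ be proportional to $i^{-\alpha}$ for $i\le n/2$ and zero otherwise, where $\alpha>1$. Take $\rho=\min\{1/2,1/\mathrm{tr}\Sigma\}$. For $n\le m\le n^{\alpha+3/2}$, minimizing in (1) shows that both bounds on $R$ are of order $(n/m)^{(2\alpha-1)/(2\alpha+1)}$, with constants depending on $\alpha$. This is the exponent that [12] finds in the worst case over $\ell_{1/\alpha}$ balls. Here it holds for one explicit spectrum and without logarithms.

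**Remark 2.** Some upper bound on $\mu=\rho\,\mathrm{tr}\Sigma$ is needed in Theorem 1. By the Hanson–Wright inequality [20], each of $Z(\Sigma)$ and $Z(I_n)$ is nonpositive with probability at most $Ce^{-c\mu}$. When $m\ll e^{c\mu}$, with high probability all the bits equal $+1$ and $I_n/\sqrt n\in\mathcal C$.

**Remark 3.** Theorem 2 concerns positivity as the only prior, and it does not limit decoders that know the rank. If $\Sigma$ and $X$ both have rank at most $r$, then the matrix $H$ in (5) has $\|H\|_*\le\sqrt{2r}$. Lemma 2 then shows that, even for $\rho=0$, with high probability every rank-$r$ member of $\mathcal C$ is within $Cnr/m$ of $\Sigma$. The correlation is what allows this nonconvex constraint to be dropped.

## 5. CONCLUSIONS

We have bounded from both sides the worst error of a PSD matrix that is consistent with error-free 1-bit rank-1 measurements of a fixed matrix. For large $n$, rank at most $n/2$ and $\rho\,\mathrm{tr}\Sigma\le1$, the bounds agree up to constants, apart from a logarithm near rank 1. With independent vectors, positivity alone requires order $n^2$ bits. With correlation $1/(2\sqrt r)$, it gives the optimal error $O(nr/m)$ for rank-$r$ matrices. The exact logarithmic correction at rank 1, bounds that hold for all $\Sigma$ simultaneously, and noise before quantization remain to be studied.

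## 6. REFERENCES

[1] X. Wang, K. Wang, Z. Zhang, and K. Long, "1-bit compressed sensing of positive semi-definite matrices via rank-1 measurement matrices," in *Proc. IEEE ICASSP*, 2016.

[2] Y. Chi and H. Fu, "Subspace learning from bits," arXiv:1407.6288.

[3] O. Mehanna and N. D. Sidiropoulos, "Frugal sensing: Wideband power spectrum sensing from few bits," *IEEE Trans. Signal Processing*, vol. 61, 2013.

[4] L. Demanet and P. Hand, "Stable optimizationless recovery from phaseless linear measurements," *J. Fourier Anal. Appl.*, vol. 20, 2014.

[5] M. Slawski, P. Li, and M. Hein, "Regularization-free estimation in trace regression with symmetric positive semidefinite matrices," arXiv:1504.06305.

[6] A. Kalev, R. L. Kosut, and I. H. Deutsch, "Quantum tomography protocols with positivity are compressed sensing protocols," arXiv:1502.00536.

[7] T. M. Roddenberry, S. Segarra, and A. Kyrillidis, "Rank-one measurements of low-rank PSD matrices have small feasible sets," arXiv:2012.09768.

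[8] Y. Shadmi, P. Jung, and G. Caire, "Sparse non-negative recovery from biased subgaussian measurements using NNLS," preprint, 2019.

[9] L. Jacques, J. N. Laska, P. T. Boufounos, and R. G. Baraniuk, "Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors," *IEEE Trans. Inform. Theory*, vol. 59, 2013.

[10] N. Matsumoto and A. Mazumdar, "Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing," in *Proc. IEEE FOCS*, 2022.

[11] J. Chen and M. Yuan, "Optimal quantized compressed sensing via projected gradient descent," arXiv:2407.04951.

[12] J. Chen, A. Mazumdar, and M. Yuan, "Near-optimal lower bounds on one-bit compressed sensing of approximately sparse signals," arXiv:2607.06750.

[13] J. Chen and A. Maleki, "Instance optimal sparse recovery from nonlinear observations: A unified framework," arXiv:2609.02120.

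[14] T. Misiakiewicz and G. G. Wen, "The sharp SAT/UNSAT phase transition in random ellipsoid fitting," arXiv:2608.10184.

[15] S. de la Cerda, A. Potechin, M. Tulsiani, and J. Xu, "Sharp phase transition for ellipsoid fitting," arXiv:2608.12415.

[16] F. Koehler and Y. Sohn, "Universality and sharp thresholds for ellipsoid fitting," arXiv:2608.27372.

[17] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.

[18] S. Mendelson, "Learning without concentration," *J. ACM*, vol. 62, 2015.

[19] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[20] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[21] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math. 1206, Springer, 1986.

[22] R. Pollack and M.-F. Roy, "On the number of cells defined by a set of polynomials," *C. R. Acad. Sci. Paris*, vol. 316, 1993.
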